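\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcolumntype{M}[1]{>{\centering\arraybackslash}m{#1}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\pp}{\mathcal{P}_\perp}
\newcommand{\hb}{\widehat\beta}
\newcommand{\sn}[1]{\|#1\|_\infty}
\newcommand{\nl}[2][\lambda]{\|#2\|_{(#1)}}

\title{Sharp $\ell_\infty$ rates and data-driven tuning for L-2 regularized\\ maximum likelihood in unsaturated $\beta$-models}
\author{Claude}
\date{Autonomous unpublished manuscript}

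\begin{document}
\maketitle

\begin{abstract}
The $\ell_2$-regularized maximum likelihood estimator (MLE) makes the $\beta$-model practical for very large networks. Its known $\ell_\infty$ error bound restricts the imbalance of the degrees and does not identify the best penalty $\lambda$.
We give a first-order expansion of the estimator for every parameter vector and every $\lambda$. It holds whenever the error is below a threshold, which is at least of order $1/\log n$ for parameters of size $O(\log n)$.
We then study unsaturated models, which include all models with nonpositive parameters and at least eight expected edges. For these we determine the $\ell_\infty$ risk, with the loss truncated at one, up to constants whenever $\lambda$ or the smallest expected degree is at least one.
A selection rule with a sufficiently large tuning constant matches the best such penalty up to a constant factor.
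In a sparse $\beta$-model with unknown active set, the tuned estimator is consistent in exactly the range of exponents where any estimator can be. This range contains networks with vanishing average degree.
\end{abstract}

\section{Introduction}

The $\beta$-model \citep{cds} describes degree heterogeneity by giving each node its own parameter. For $\beta^*\in\mathbb R^n$, the edges of an undirected simple graph with adjacency matrix $A$ appear independently, with
\[
\pr(A_{i,j}=1)=p_{ij}:=\sigma(\beta_i^*+\beta_j^*),\qquad \sigma(x):=\frac{e^x}{1+e^x}.
\]
The data enter the negative log-likelihood only through the degrees $d_1,\ldots,d_n$:
\[
\mathcal L(\beta)=\sum_{i<j}\log(1+e^{\beta_i+\beta_j})-\sum_i\beta_id_i .
\]

\citet{cds} proved uniform consistency of the MLE for bounded parameters. \citet{yanxu} proved asymptotic normality, and \citet{rpf} characterized existence. Recent work has moved to sparse networks. \citet{vw} show that the MLE exists with high probability if all $p_{ij}\in[\epsilon,1-\epsilon]$ with $n\epsilon\ge C\log n$, and they bound the mean squared error of a box-constrained MLE. \citet{feng} estimate single coordinates at the minimax rate by counting cycles. With $\theta_i:=e^{\beta_i^*}$, their uniform consistency theorem assumes $\theta_{\max}\to0$ and $\theta_{\min}^2\|\theta\|_1\gg\log^{1/2}n$.

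These existence and uniform consistency results need every expected degree to be large. One isolated node already prevents the MLE from existing. This paper asks how much regularization can achieve in sparser and less balanced networks.

\subsection{Regularization schemes and their error bounds}

\citet{ckl} and \citet{sfl} introduced $\ell_0$ and $\ell_1$ penalties for networks in which all nodes outside a small \emph{active set} $\mathcal S$ share one parameter. We use the following version of the \emph{sparse $\beta$-model} (S$\beta$M) as a running example. For constants $0<\alpha<1$ and $\alpha\le\gamma<2$,
\begin{equation}\label{sbm}
\beta_i^*=-\tfrac\gamma2\log n\ \ (i\notin\mathcal S),\qquad
\big|\beta_i^*-(\alpha-\tfrac\gamma2)\log n\big|\le1\ \ (i\in\mathcal S),\qquad
1\le|\mathcal S|\le n^{1-\alpha}.
\end{equation}
Its edge density is of order $n^{-\gamma}$. \citet{ckl} consider $\gamma<1+\alpha$ and prove consistency when $\mathcal S$ is known. Their recovery of $\mathcal S$ needs further conditions.

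\citet{shao} proposed the $\ell_2$-regularized MLE
\begin{equation}\label{est}
\hb_\lambda:=\arg\min_\beta\Big\{\mathcal L(\beta)+\frac\lambda2\|\pp\beta\|_2^2\Big\},\qquad \pp\beta:=\beta-\bar\beta\mathbf 1,
\end{equation}
with an algorithm that scales to millions of nodes. Let $b_n^{-1}=\min_{i<j}\var(A_{i,j})$, let $q_n^{-1}(n-1)=\max_i\var(d_i)$, and put
\[
\Gamma(\lambda):=\frac{(q_n^{-1}n\log n)^{1/2}+\lambda\{\sn{\pp\beta^*}+\log^{1/2}n/(b_n^{-1}n)\}}{b_n^{-1}n+\lambda}.
\]
Their main result, Theorem 1, states that $\sn{\hb_\lambda-\beta^*}\lesssim\Gamma(\lambda)$ with high probability, provided that $\sn{\beta^*}=O(\log n)$ and
\begin{equation}\label{old}
(b_n/q_n)\,\Gamma(\lambda)\le1/20 .
\end{equation}
The factor $b_n/q_n$ grows with degree imbalance, and in model \eqref{sbm} condition \eqref{old} forces $\gamma+3\alpha<1$. The bound $\Gamma$ also compares the noise and bias of the largest node with the information at the smallest. It therefore cannot show a benefit from a large $\lambda$ in a network with hubs.

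\subsection{Our contributions}

We improve that theorem in three ways. Table \ref{tab} gives a comparison.

First, we remove the imbalance factor. For arbitrary $\beta^*$ and $\lambda$, Theorem \ref{thm1} identifies the error up to a quadratic remainder, provided that the error is below an explicit threshold. Proposition \ref{prop1} gives the bound $\Gamma$ for the truncated loss without \eqref{old}. It contains one extra term, which cannot be omitted at very low degrees.

Second, we find the exact order of the truncated $\ell_\infty$ risk as a function of $(\beta^*,\lambda)$ in Theorems \ref{thm2} and \ref{thm3}. These theorems assume that the model is unsaturated (Assumption \ref{ass}), which places no bound on the smallest degree or on the degree ratio. The lower bound also assumes that $\lambda$ or the smallest expected degree is at least one.

Third, under Assumption \ref{ass} and with a large enough tuning constant, a data-driven $\lambda$ matches the best such penalty with no logarithmic loss (Theorem \ref{thm4}).

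One consequence is that heavy regularization can help in networks with hubs. In model \eqref{sbm} it improves the rate polynomially when $1-2\alpha<\gamma<1$, and it gives consistency when $1\le\gamma<1+\alpha$. For larger $\gamma$, no estimator is consistent uniformly over the model.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{M{3.7cm}|M{3.4cm}|M{3.5cm}|M{3.7cm}}\hline
& \citet{shao} & \citet{feng} & This paper\\\hline
Estimator & \eqref{est} & Cycle counts & \eqref{est}\\\hline
Main condition for the $\ell_\infty$ bound & \eqref{old} & $\theta_{\max}\to0$, $\theta_{\min}^2\|\theta\|_1\gg\log^{1/2}n$ & Assumption \ref{ass}\\\hline
Matching lower bound at each $(\beta^*,\lambda)$ & No & Not applicable & Yes, if $\lambda\vee\min_i\ep d_i\ge1$\\\hline
Choice of $\lambda$ & AIC-type, no guarantee & Not applicable & Oracle inequality\\\hline
Range of $\ell_\infty$ consistency in \eqref{sbm} & $\gamma<1-3\alpha$ & $2\alpha<\gamma<2/3$ & $\gamma<1+\alpha$ (sharp)\\\hline
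\end{tabular}
\caption{Guarantees for estimating all $n$ parameters simultaneously.}\label{tab}
\end{table}

\subsection{Notation}

Throughout, $n\ge4$. Write $w_{ij}=\var(A_{i,j})$, $D_i=\ep d_i$, $v_i=\var(d_i)$, $\xi=d-D$ and $h=\pp\beta^*$. For a vector $x$, let $\bar x$ be its mean and $x(I)=\sum_{i\in I}x_i$. For a matrix, $\sn\cdot$ is the largest absolute row sum. Our loss is the metric
\[
\Delta(\beta,\beta'):=\sn{\beta-\beta'}\wedge1 .
\]
If the minimum in \eqref{est} is not attained, we regard $\hb_\lambda$ as an extra point at infinite $\ell_\infty$ distance, and so at $\Delta$-distance one, from all of $\mathbb R^n$. Positive constants $c,C$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on $\kappa$ under Assumption \ref{ass} and only on $(\alpha,\gamma)$ in model \eqref{sbm}, unless stated otherwise.

\section{L-2 regularization and its linearization}

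The objective in \eqref{est} is strictly convex for every $\lambda\ge0$. Hence $\hb_\lambda=\beta^*+u$ if and only if
\begin{equation}\label{ee}
\sum_{j\ne i}\{\sigma(\beta_i^*+\beta_j^*+u_i+u_j)-p_{ij}\}+\lambda(\pp u)_i=(z_\lambda)_i\quad\text{for all }i,
\qquad z_\lambda:=\xi-\lambda h .
\end{equation}
Let $V$ be the covariance matrix of $d$. The linearization of \eqref{ee} has the solution
\[
y_\lambda:=J_\lambda^{-1}z_\lambda,\qquad J_\lambda:=V+\lambda\pp .
\]
To compare $u$ with $y_\lambda$ we need bounds on $J_\lambda^{-1}$ that do not deteriorate with $\lambda$ or with degree imbalance.

\begin{lemma}\label{lem1}
Let $\lambda\ge0$ and $\widetilde w_{ij}=\widetilde w_{ji}>0$. Let $H$ be the symmetric positive definite matrix with
\[
x^THx=\sum_{i<j}\widetilde w_{ij}(x_i+x_j)^2+\lambda\|\pp x\|_2^2,
\]
and let $\phi$ be any column of $H^{-1}$. Let $a,b\in[0,\infty)^n$ satisfy $a_ib_j\le\widetilde w_{ij}$ for all $i\ne j$. Then:
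\begin{enumerate}
\item[(i)] $\sum_{i\ne j}a_ib_j|\phi_i+\phi_j|\le32$;
\item[(ii)] $\lambda\sn{H^{-1}\pp}\le16$;
\item[(iii)] if $\|b\|_1=1$, $\sn b\le1/4$ and $b_j\|a\|_1\le Ma_j$ for all $j$, then $\sn{H^{-1}\diag(a)}\le43(2+M)$.
\end{enumerate}
\end{lemma}

For $\lambda=0$ and constant $a,b$, part (iii) is known with a sharp constant \citep{hlw}. Our proof uses the conservation of electrical current across level sets, a standard tool in the study of electric routing \citep{km}. Controlling a likelihood remainder through electrical flows is an idea of \citet{chen} for the Bradley--Terry model. In that model, \citet{hlx} bound the $\ell_1$ deviation of a voltage from its median by a multiple of $\log n$ over the spectral gap. Lemma \ref{lem1} uses a product-form minorant in place of the spectral gap, and this gives absolute constants for all $\lambda$.

\section{Theory}

All proofs are in the Supporting Information.

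\subsection{Consistency and finite-sample error bounds}

Our first result is deterministic and covers all parameter vectors.

\begin{theorem}\label{thm1}
Let $\beta^*\in\mathbb R^n$, let $L$ be the number of distinct values among the integers $\lceil\beta_i^*\vee0\rceil$, and put $\varepsilon=1/(1408L)$. For every graph and every $\lambda\ge0$,
\begin{equation}\label{twoside}
\tfrac12\big(\sn{y_\lambda}\wedge\varepsilon\big)\le\sn{\hb_\lambda-\beta^*}\wedge\varepsilon\le2\big(\sn{y_\lambda}\wedge\varepsilon\big).
\end{equation}
If $\sn{y_\lambda}\le\varepsilon$ or $\sn{\hb_\lambda-\beta^*}\le\varepsilon$, then $\hb_\lambda$ exists and
\[
\sn{\hb_\lambda-\beta^*-y_\lambda}\le\sn{y_\lambda}^2/\varepsilon .
\]
\end{theorem}

\noindent{\bf Interpreting Theorem \ref{thm1}.}
The vector $y_\lambda$ is affine in the independent edges, with mean $-\lambda J_\lambda^{-1}h$ and covariance $J_\lambda^{-1}VJ_\lambda^{-1}$. Whenever the error is $o(1/L)$, it equals $\{1+o(1)\}\sn{y_\lambda}$. We have $L=1$ if all $\beta_i^*\le0$, and $L=O(\log n)$ on the whole parameter space of \citet{shao}.

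Lemma \ref{lem1} also gives a bound in terms of $\Gamma$.

\begin{proposition}\label{prop1}
For each $C_2>0$ there is $C_1$, depending only on $C_2$, such that for every $\beta^*\in\mathbb R^n$, with probability at least $1-n^{-C_2}$,
\[
\Delta(\hb_\lambda,\beta^*)\le C_1\Big\{\Gamma(\lambda)+\frac{\log n}{b_n^{-1}n+\lambda}\Big\}\qquad\text{simultaneously for all }\lambda\ge0 .
\]
\end{proposition}

If $q_n^{-1}n\ge\log n$, the second term is at most $\Gamma(\lambda)$, so \eqref{old} can be replaced by $\Gamma(\lambda)\le c$. Remark \ref{rem1} shows that this term cannot be deleted in general. The bound $\Gamma$ is often far from sharp, however. We obtain the sharp rate under the following condition.

\begin{assumption}[Unsaturated model]\label{ass}
For a constant $\kappa\ge1$, the set $\mathcal U=\{j:\theta_j\theta_{\max}\le\kappa\}$ satisfies
\[
\theta(\mathcal U)\ge\max\{\|\theta\|_1/\kappa,\ 4\sqrt\kappa\}.
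\]
\end{assumption}

\noindent{\bf Interpreting Assumption \ref{ass}.}
A fixed share of the total weight must lie on nodes whose edge probabilities stay away from one. If all $\beta_i^*\le0$ and at least eight edges are expected, then $\|\theta\|_1^2/2\ge8$, so the assumption holds with $\kappa=1$. Hubs may also be joined to each other with probability tending to one. For example, the assumption holds with $\kappa=4$ throughout model \eqref{sbm} for large $n$.

\begin{defi}\label{def}
Let $\psi(t,x)=x\log(1+x/t)$ and $\omega_i=D_i/(D_i+\lambda)$. Put
\[
B(\lambda):=\max_i(1-\omega_i)|h_i|+\frac{|\sum_i\omega_ih_i|}{\sum_i\omega_i},\qquad G:=(nD_{\min})^{-1/2}.
\]
Let $N(\lambda)$ be the unique $r>0$ with
\[
\sum_i\exp\{-\psi(D_i,r(D_i+\lambda))\}=1/2,
\]
and set $R(\lambda):=B(\lambda)+N(\lambda)+G$. Finally, let $\tau(t)>0$ solve $\psi(t,\tau(t))=\log n$.
\end{defi}

Here $B$ is the shrinkage bias, $N$ is the largest nodewise fluctuation, and $G$ accounts for the unpenalized common level. The quantity $\tau(t)$ is the scale of the largest deviation among $n$ Poisson counts with mean $t$. It is of order $\sqrt{t\log n}$ for $t\ge\log n$, and of order $\log n/\log(1+t^{-1}\log n)$ for $t\le\log n$.

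\begin{theorem}\label{thm2}
Under Assumption \ref{ass}, every $\lambda\ge0$ satisfies
\[
\ep\,\Delta(\hb_\lambda,\beta^*)\le C\,R(\lambda).
\]
Moreover, for each $C_2>0$ there is $C_1=C_1(\kappa,C_2)$ such that, with probability at least $1-n^{-C_2}$,
\[
\Delta(\hb_\lambda,\beta^*)\le C_1\Big\{B(\lambda)+\max_i\frac{\tau(D_i)}{D_i+\lambda}+G\sqrt{\log n}\Big\}.
\]
\end{theorem}

\noindent{\bf Interpreting the error rate of Theorem \ref{thm2}.}
The noise and bias of each node are now divided by that node's own $D_i+\lambda$. For instance, if $D_{\min}\ge\log n$, the bound is at most a multiple of $\sqrt{\log n/D_{\min}}+\lambda\max_i|h_i|/D_i$, however large the largest degree is. A penalty between the small and the large degrees can suppress the noise at low-degree nodes while hardly biasing the hubs.

\subsection{Lower bounds}

Call $\lambda\ge0$ \emph{admissible} if $\lambda\vee D_{\min}\ge1$. For these penalties, the risk bound of Theorem \ref{thm2} is sharp at each individual parameter vector.

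\begin{theorem}\label{thm3}
Under Assumption \ref{ass}, every admissible $\lambda$ satisfies $\pr\{\Delta(\hb_\lambda,\beta^*)\ge c\,(R(\lambda)\wedge1)\}\ge c$. Consequently,
\[
\ep\,\Delta(\hb_\lambda,\beta^*)\asymp R(\lambda)\wedge1 .
\]
Along any sequence with fixed $\kappa$ and admissible penalties, $\sn{\hb_\lambda-\beta^*}\to0$ in probability if and only if $R(\lambda)\to0$.
\end{theorem}

Admissibility cannot be dropped; see the example at the end of Appendix \ref{appB}.

\begin{remark}\label{rem1}
Take all $\beta_i^*$ equal, with $D_i=\log^{3/4}n$, and let $\lambda=\log^{15/16}n$. Then $b_n=q_n$ and $\Gamma(\lambda)\to0$, so \eqref{old} holds. However,
\[
N(\lambda)\ge\tau(D_1)/(D_1+\lambda)\asymp\log^{1/16}n/\log\log n\to\infty,
\]
so $\hb_\lambda$ is inconsistent. Theorem 1 of \citet{shao}, as stated, thus needs a correction when all expected degrees are $o(\log n)$. Proposition \ref{prop1} supplies one.
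\end{remark}

We now evaluate the rate in the S$\beta$M and compare it with the limit for all estimators.

\begin{corollary}\label{cor}
Consider model \eqref{sbm} with $n$ large, and put $\underline D=n^{1-\gamma}$ and $\overline D=n^{1-\gamma+\alpha}$.
\begin{enumerate}
\item[(i)] If $\gamma<1+\alpha$, then for every admissible $\lambda$,
\begin{equation}\label{sbmrisk}
\ep\,\Delta(\hb_\lambda,\beta^*)\asymp1\wedge\bigg\{\frac{\lambda\log n}{\overline D}+\frac{\tau(\underline D)}{\underline D+\lambda}+\sqrt{\frac{\log(2|\mathcal S|)}{\overline D}}\bigg\}.
\end{equation}
The infimum over admissible $\lambda$ has the order
\[
r_n=\begin{cases}
n^{-(1-\gamma)/2}\log^{1/2}n,&\gamma\le1-2\alpha,\\
n^{-(1-\gamma+2\alpha)/4}\log^{3/4}n,&1-2\alpha<\gamma<1,\\
n^{-\alpha/2}\log n/\sqrt{\log\log n},&\gamma=1,\\
n^{-(1-\gamma+\alpha)/2}\log^{1/2}n,&1<\gamma<1+\alpha.
\end{cases}
\]
\item[(ii)] Even when $\mathcal S$ is known, the minimax $\Delta$-risk over \eqref{sbm} is at least $c\,[1\wedge\{\log(2|\mathcal S|)/\overline D\}^{1/2}]$. It is thus bounded away from zero if $\gamma\ge1+\alpha$. If $1<\gamma<1+\alpha$ and $\log|\mathcal S|\asymp\log n$, then $r_n$ is the minimax rate.
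\end{enumerate}
\end{corollary}

When $1<\gamma<1+\alpha$, almost all nodes are isolated with high probability, and the unpenalized MLE does not exist. The penalty $\lambda=(\overline D/\log n)^{1/2}$ nevertheless estimates every coordinate at a polynomial rate.

\section{A Lepski-type criterion for data-driven $\lambda$ selection}

The best penalty depends on $\beta^*$. To select it from the data, we compare fits at different penalties by the method of \citet{gl}. That method needs an estimate of the noise level. We will show that only the noise at low-degree nodes has to be estimated, so we use a measure of typical degree that is insensitive to hubs:
\[
\widehat D:=\sup\Big\{s>0:\sum_i\min(d_i,\,s\vee1)\ge\frac{ns}4\Big\},\qquad
\widehat N(\lambda):=1\wedge\frac{\tau(\widehat D)}{\widehat D+\lambda}.
\]
For the empty graph, set $\widehat N\equiv1$. Let $\mathcal Q=\{0\}\cup\{2^k:k=0,\ldots,\lceil2\log_2n\rceil\}$. Given a tuning constant $K$, let $\widehat\lambda$ be the smallest minimizer over $\mathcal Q$ of
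\[
\mathrm{Crit}(\lambda):=K\widehat N(\lambda)+\max_{\lambda'\in\mathcal Q,\ \lambda'\le\lambda}\big\{\Delta(\hb_\lambda,\hb_{\lambda'})-K\widehat N(\lambda')\big\}_+ .
\]
The rule uses only the degrees and requires $O(\log n)$ fits.

\begin{theorem}[Oracle inequality]\label{thm4}
There is $K_0=K_0(\kappa)\ge1$ such that, under Assumption \ref{ass} and for $K\ge K_0$,
\[
\ep\,\Delta(\hb_{\widehat\lambda},\beta^*)\le CK\inf_{\lambda\ \mathrm{admissible}}\ep\,\Delta(\hb_\lambda,\beta^*).
\]
\end{theorem}

In particular, with $K=K_0(4)$, one estimator attains all the rates $r_n$ in Corollary \ref{cor} without knowing $\alpha$, $\gamma$ or $\mathcal S$.

\section{Discussion}

\citet{shao} recommend a small penalty unless the true parameters are nearly equal. The risk formula shows how far that advice extends under Assumption \ref{ass}. If $\lambda\le D_{\min}$, then $R(\lambda)\ge R(0)/2$. If $\lambda>D_{\min}$, then $R(\lambda)\ge(\bar\beta^*-\min_i\beta_i^*)/2$. An admissible penalty can therefore improve the order of the risk only if the \emph{average} parameter is close to the smallest one. This still permits a small set of very large hubs, as in model \eqref{sbm}.

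Several questions remain open. Outside Assumption \ref{ass}, we characterize the error only below the threshold of Theorem \ref{thm1}. We do not claim that $r_n$ is minimax for $\gamma\le1$, where a method that exploits exact $\beta$-sparsity may do better. Our constants are not optimized, and a practical value of $K$ would need numerical calibration.

\clearpage
\appendix
\begin{center}{\Large Supporting Information}\end{center}

We use the standard concentration and moment inequalities; see \citet{blm}. Nodes are labelled so that $\beta_1^*\le\cdots\le\beta_n^*$, and hence $D_1\le\cdots\le D_n$.

\section{Appendix: Proofs for arbitrary parameters}

\begin{proof}[Proof of Lemma \ref{lem1}]
For $m\in\mathbb R$, the function $g_m(x)=\{\sgn(x-m)+\sgn(x+m)\}/2$ is odd, nondecreasing and bounded by one. Put $F_m(x,y)=(x-y)\{g_m(x)-g_m(y)\}\ge0$. If $m$ lies in the closed interval between $x$ and $y$, then $F_m(x,y)\ge|x-y|/2\ge|x-m|/2$.

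Since $H\phi$ is a coordinate vector, $g_m(\phi)^TH\phi\le1$. Using $\|\pp x\|_2^2=n^{-1}\sum_{i<j}(x_i-x_j)^2$, this reads
\begin{equation}\label{cut}
\sum_{i<j}\Big\{\widetilde w_{ij}F_m(\phi_i,-\phi_j)+\frac\lambda nF_m(\phi_i,\phi_j)\Big\}\le1 .
\end{equation}
Both terms are nonnegative and symmetric in $i,j$.

Let $X,Y$ be independent, finitely supported variables with medians $m_X,m_Y$. Given $X$, the point $m_Y$ lies between $X$ and $Y$ with probability at least $1/2$. So $\ep|X-m_Y|\le4\ep F_{m_Y}(X,Y)$, and likewise $\ep|Y-m_X|\le4\ep F_{m_X}(X,Y)$. A median minimizes mean absolute deviation, so $\ep|Y-m_Y|\le\ep|Y-m_X|$. The triangle inequality gives
\begin{equation}\label{med}
\ep|X-Y|\le4\,\ep F_{m_X}(X,Y)+4\,\ep F_{m_Y}(X,Y).
\end{equation}

(i) Fix a set $I$ of nodes. Draw $i\in I$ with probability proportional to $a_i$ and, independently, $j\notin I$ with probability proportional to $b_j$. Applying \eqref{med} to $(\phi_i,-\phi_j)$, and then \eqref{cut}, gives
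\[
\sum_{i\in I,\,j\notin I}a_ib_j|\phi_i+\phi_j|\le8 .
\]
This is trivial if $a(I)b(I^c)=0$. Now average over a uniformly random $I$. Each ordered pair occurs with probability $1/4$.

(ii) Apply \eqref{med} and \eqref{cut} to two independent uniformly chosen coordinates of $\phi$. This gives $\lambda\|\pp\phi\|_1\le(\lambda/n)\sum_{i,j}|\phi_i-\phi_j|\le16$. The vectors $\pp\phi$ are the rows of $H^{-1}\pp$.

(iii) Multiply the inequality $2|\phi_i|\le|\phi_i+\phi_j|+|\phi_i+\phi_l|+|\phi_j+\phi_l|$ by $a_ib_jb_l$ and sum over distinct $i,j,l$. For fixed $i$, the products $b_jb_l$ sum to at least $\frac34\cdot\frac12$. By (i), the three sums on the right are at most $32$, $32$ and $32M$. Hence $\frac34\sum_ia_i|\phi_i|\le32(2+M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose that $\Lambda\ge1$ satisfies
\begin{equation}\label{flow}
\sum_{i<j}w_{ij}|\phi_i+\phi_j|\le\Lambda\quad\text{for every column }\phi\text{ of }J_\lambda^{-1}.
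\end{equation}
We prove the theorem with $\varepsilon=1/(16\Lambda)$, and then show that $\Lambda=88L$ is valid.

Since $|\sigma''|\le\sigma'$, the function $\log\sigma'$ is 1-Lipschitz. For $\sn u\le1/4$, the remainder
\[
r_{ij}=\sigma(\beta_i^*+\beta_j^*+u_i+u_j)-p_{ij}-w_{ij}(u_i+u_j)
\]
therefore satisfies $|r_{ij}|\le4w_{ij}\sn u^2$. Put $Q_i(u)=\sum_{j\ne i}r_{ij}$. Equation \eqref{ee} is $u=y_\lambda-J_\lambda^{-1}Q(u)$. As $\phi^TQ(u)=\sum_{i<j}r_{ij}(\phi_i+\phi_j)$, we have
\[
\sn{J_\lambda^{-1}Q(u)}\le4\Lambda\sn u^2 .
\]
If $\sn{y_\lambda}\le\varepsilon$, the map $u\mapsto y_\lambda-J_\lambda^{-1}Q(u)$ sends the ball $\sn u\le2\sn{y_\lambda}$ into itself. Brouwer's theorem gives a solution of \eqref{ee} in that ball, and it satisfies $\sn{u-y_\lambda}\le16\Lambda\sn{y_\lambda}^2$.

Conversely, suppose the solution satisfies $\sn u\le\varepsilon$. Then $\sn{u-y_\lambda}\le\sn u/4$, so $\frac34\sn u\le\sn{y_\lambda}\le\frac54\sn u$, and the same remainder bound follows. The two cases together imply \eqref{twoside}.

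To verify \eqref{flow}, first consider pairs with $\beta_i^*,\beta_j^*\le0$. They satisfy $\theta_i\theta_j/4\le w_{ij}\le\theta_i\theta_j$. Lemma \ref{lem1}(i), with $a_i=b_i=\theta_i1\{\beta_i^*\le0\}/2$, bounds their contribution by $64$. Next, for an integer $l\ge1$, take
\[
a_i=1\{\lceil\beta_i^*\rceil=l\},\qquad b_j=e^{-1/2}\sigma'(l-\tfrac12+\beta_j^*).
\]
If $a_i=1$, then $b_j\le w_{ij}\le eb_j$. The pairs containing such a node thus contribute at most $32e<88$. At most $L$ of these classes cover all pairs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $t=b_n^{-1}n$. For $\sn u\le1/4$, the weights
\[
\widetilde w_{ij}(u)=\int_0^1\sigma'\big(\beta_i^*+\beta_j^*+s(u_i+u_j)\big)\,ds
\]
are at least $1/(2b_n)$. Equation \eqref{ee} is $H(u)u=z_\lambda$, where $H(u)$ is the matrix of Lemma \ref{lem1} with these weights. Parts (ii) and (iii) of that lemma, with $a_i=t/2$ and $b_j=1/n$, give
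\[
\sn{H(u)^{-1}z_\lambda}\le r:=C\Big\{\frac{\sn\xi+\lambda\sn h}{t+\lambda}+\frac{|\bar\xi|}t\Big\}
\]
with $C$ absolute. Here we split $z_\lambda=\pp z_\lambda+\bar\xi\mathbf 1$. If $r\le1/4$, Brouwer's theorem applied to $u\mapsto H(u)^{-1}z_\lambda$ gives $\sn{\hb_\lambda-\beta^*}\le r$. Thus $\Delta(\hb_\lambda,\beta^*)\le4r$ in all cases.

By the Bernstein and Hoeffding inequalities, with probability at least $1-n^{-C_2}$,
\[
\sn\xi\le C'\{(q_n^{-1}n\log n)^{1/2}+\log n\},\qquad|\bar\xi|\le C'\log^{1/2}n,
\]
where $C'$ depends only on $C_2$. This event does not involve $\lambda$. Finally, $|\bar\xi|/t\le(\sn\xi+\lambda|\bar\xi|/t)/(t+\lambda)$.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm2}}\label{appB}

From now on, Assumption \ref{ass} holds. Put $s_n=\|\theta\|_1\ge4$ and $\pi_j=\theta_j1\{j\in\mathcal U\}/\theta(\mathcal U)$. We always have $w_{ij}\le p_{ij}\le\theta_i\theta_j$. For $j\in\mathcal U$ we also have $\theta_j\le\sqrt\kappa$ and $w_{ij}\ge\theta_i\theta_j/(1+\kappa)^2$. It follows that
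\begin{equation}\label{facts}
\begin{gathered}
\pi_j\le\min(1/4,\,C/s_n),\qquad c\,\theta_is_n\le v_i\le D_i\le\theta_is_n,\qquad c\le\|D\|_1\le s_n^2,\\
w_{ij}\asymp D_i\pi_j\quad(j\in\mathcal U,\ i\ne j).
\end{gathered}
\end{equation}

Let $\Omega=\sum_i\omega_i$, and define a linear functional and a norm by
\[
\mu(z)=\frac1\Omega\sum_i\frac{z_i}{D_i+\lambda},\qquad \nl z=\max_i\frac{|z_i|}{D_i+\lambda}+|\mu(z)| .
\]
If $\bar x=0$, then $\mu(\lambda x)=-\sum_i\omega_ix_i/\Omega$. Hence $B(\lambda)=\nl{\lambda h}$, and
\begin{equation}\label{norm1}
\nl z\le2\max_i\frac{|z_i|}{D_i}\ \ \text{for all }z,\qquad\quad \nl{\lambda x}\le2\sn x\ \ \text{if }\bar x=0 .
\end{equation}
Given $z$, the vector with entries $x_i=\{z_i+\lambda\mu(z)\}/(D_i+\lambda)$ has sum $\Omega\mu(z)+(n-\Omega)\mu(z)$, so $\bar x=\mu(z)$. Every $z$ can therefore be written as
\begin{equation}\label{norm2}
z=\diag(D)x+\lambda\pp x\qquad\text{with }\sn x\le\nl z .
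\end{equation}

\begin{lemma}\label{lem2}
For every graph and every $\lambda\ge0$, $\Delta(\hb_\lambda,\beta^*)\asymp\nl{z_\lambda}\wedge1$.
\end{lemma}

\begin{proof}
By \eqref{facts}, $w_{ij}\ge cD_i\pi_j$ for all $i\ne j$, and $\pi_j\|D\|_1\le\kappa\theta_js_n\le CD_j$. Lemma \ref{lem1}(iii) gives $\sn{J_\lambda^{-1}\diag(D)}\le C$. With Lemma \ref{lem1}(ii) and \eqref{norm2}, this yields $\sn{y_\lambda}\le C\nl{z_\lambda}$. Conversely, $z_\lambda=Vy_\lambda+\lambda\pp y_\lambda$ and $|(Vy_\lambda)_i|\le2D_i\sn{y_\lambda}$. So \eqref{norm1} gives $\nl{z_\lambda}\le8\sn{y_\lambda}$.

The left side of \eqref{flow} is at most $\sum_iD_i|\phi_i|\le C$. The proof of Theorem \ref{thm1} therefore gives \eqref{twoside} with an $\varepsilon$ that depends only on $\kappa$.
\end{proof}

The function $\psi(t,x)$ decreases in $t$ and increases in $x$. For $s\ge1$,
\begin{equation}\label{psi}
\psi(t,sx)\ge\psi(st,sx)=s\psi(t,x),\qquad(\log2)\min(x,x^2/t)\le\psi(t,x)\le x^2/t .
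\end{equation}
Thus $\tau(t)$ increases in $t$ and $\tau(t)/t$ decreases. Bennett's inequality, with $v_i\le D_i$ and the bound $(1+s)\log(1+s)-s\ge\frac s2\log(1+s)$ for $s\ge0$, gives
\begin{equation}\label{bennett}
\pr(|\xi_i|\ge x)\le2\exp\{-\psi(D_i,x)/2\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $N=N(\lambda)$. By \eqref{psi} and \eqref{bennett}, for $s\ge1$,
\[
\pr\Big(\max_i\frac{|\xi_i|}{D_i+\lambda}\ge2sN\Big)\le2\sum_ie^{-s\psi(D_i,N(D_i+\lambda))}\le2\cdot2^{-s}.
\]
Next, $\mu(\xi)=\sum_{i<j}(f_i+f_j)(A_{i,j}-p_{ij})$, where $f_i=1/\{\Omega(D_i+\lambda)\}$. We have $\sum_if_iD_i=1$. Also $f_i\le f_1\le G^2$, because $\Omega\ge n\omega_1$. Hence
\begin{equation}\label{varmu}
\var\{\mu(\xi)\}\le2\sum_if_i^2v_i\le2f_1\le2G^2 .
\end{equation}
Together, these bounds give
\begin{equation}\label{mean}
\ep\nl\xi\le C(N+G),
\end{equation}
and Lemma \ref{lem2} proves the first claim.

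For the second claim, \eqref{bennett} gives $\pr\{|\xi_i|\ge2s\tau(D_i)\}\le2n^{-s}$ for $s\ge1$. Bernstein's inequality and \eqref{varmu} give $|\mu(\xi)|\le Cs(G\sqrt{\log n}+G^2\log n)$ with probability at least $1-2n^{-s}$. Take $s=C_2+2$ and a union bound. The term $G^2\log n$ can be omitted because $\Delta\le1$.
\end{proof}

\noindent{\bf An inadmissible penalty.}
Take $\beta^*=(-2\log n,0,\ldots,0)$ and $\lambda=D_1/|h_1|$. With probability tending to one, $d_1=0$, and then $(z_\lambda)_1=0$. Also $\max_{i\ge2}|(z_\lambda)_i|/D_i\to0$ in probability. By \eqref{norm1} and Lemma \ref{lem2}, $\hb_\lambda$ is consistent, although $B(\lambda)\ge D_1/(D_1+\lambda)\to1$.

\section{Appendix: Proofs of the lower bounds}

An admissible $\lambda$ falls into one of two cases:
\[
\text{(a)}\ \ \lambda\le D_1\text{ and }D_1\ge1;\qquad\qquad\text{(b)}\ \ \lambda>D_1\text{ and }\lambda\ge1 .
\]
In case (b), a small bias forces the network to consist of a nearly homogeneous majority and a few hubs.

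\begin{lemma}\label{lem3}
In case (b), suppose $B(\lambda)\le1/16$, and let $I=\{i:\beta_i^*\le\beta_1^*+1\}$. Then $D_i\le eD_1$ on $I$ and $D_i\ge\lambda$ off $I$. Moreover,
\[
|I^c|\le\min\{n/8,\ D(I)/\lambda\},\qquad D(I)\ge c,\qquad|z(I)|\le3D(I)\nl z\ \ \text{for all }z .
\]
\end{lemma}

\begin{proof}
The bound on $I$ follows from $\sigma(x+1)\le e\sigma(x)$. The numbers $\beta_i^*-\beta_1^*$ are nonnegative. Their average is $|h_1|$, and their $\omega$-weighted average is $|h_1|+\sum_i\omega_ih_i/\Omega$. Since $1-\omega_1>1/2$, both averages are at most $2B(\lambda)\le1/8$. Markov's inequality gives $|I^c|\le n/8$ and $\omega(I^c)\le\Omega/8$.

For $i\notin I$ we have $h_i\ge7/8$. Hence $1-\omega_i\le\frac87B(\lambda)<1/2$, that is, $D_i>\lambda$. It follows that
\[
|I^c|\le2\omega(I^c)\le\omega(I)\le D(I)/\lambda .
\]
If $I^c\ne\emptyset$, this shows $D(I)\ge1$. Otherwise $D(I)=\|D\|_1\ge c$. Finally, $(\pp x)(I)=-(\pp x)(I^c)$, so \eqref{norm2} gives $|z(I)|\le\{D(I)+2\lambda|I^c|\}\nl z$.
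\end{proof}

We also need an elementary reverse tail bound.

\begin{lemma}\label{lem4}
Let $X$ be a finite sum of independent symmetric $\{0,\pm1\}$-valued variables with variances $\rho_j$, and let $\nu=\sum_j\rho_j>0$. If $k$ is a positive integer with $k=1$ or $k\le\nu/(2\max_j\rho_j)$, then
\[
\pr\big\{X\ge\max(k,\sqrt{k\nu}/2)\big\}\ge\{24(1+2k/\nu)\}^{-k}.
\]
\end{lemma}

\begin{proof}
Split the summands greedily into $k$ groups, each of variance at least $\nu/(2k)$. A group sum $X'$ of variance $\nu'$ has $\ep(X')^4\le\nu'+3(\nu')^2$. The Paley--Zygmund inequality, symmetry and integrality give
\[
\pr\big\{X'\ge\max(1,\sqrt{\nu'/2})\big\}\ge\frac{\nu'}{8(1+3\nu')}\ge\frac1{24(1+2k/\nu)} .
\]
Intersect these $k$ independent events.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $Z=\nl{\xi-\lambda h}$, and drop the argument $\lambda$ from $B,N,R$. By Lemma \ref{lem2} and Theorem \ref{thm2}, it suffices to prove $\pr\{Z\ge c(R\wedge1)\}\ge c$.

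\smallskip\noindent\emph{Step 1: large bias.}
Suppose $B>1/16$. Among the functionals $z\mapsto\pm z_i/(D_i+\lambda)$ and $\pm\mu$, some $\ell$ has $\ell(\lambda h)\ge1/32$. Since $D_1+\lambda\ge1$, we have $v_i/(D_i+\lambda)^2\le1$ and
\[
\frac1{f_1}=\sum_iD_i\frac{D_1+\lambda}{D_i+\lambda}\ge\sum_i\frac{D_i}{D_i+1}\ge\frac{\|D\|_1}{\|D\|_1+1}\ge c .
\]
With \eqref{varmu}, this shows $\var\{\ell(\xi)\}\le C$. Cantelli's inequality gives $\pr\{\ell(\xi)<1/64\}\ge c$, and $Z\ge1/64$ on that event. From here on, assume $B\le1/16$.

\smallskip\noindent\emph{Step 2: $\pr(Z\ge cN)\ge c$.}
We first find a set $T$ and numbers $x_i$, $i\in T$, with
\begin{equation}\label{T}
1\le x_i\le2(D_i\vee s_n),\qquad x_i\ge N(D_i+\lambda)/e,\qquad\sum_{i\in T}e^{-\psi(D_i,x_i)}\ge c .
\end{equation}
If $N(D_1+\lambda)\ge1$, take $x_i=N(D_i+\lambda)$ and $T=\{i:x_i\le2(D_i\vee s_n)\}$. For $i\notin T$,
\[
e^{-\psi(D_i,x_i)}\le(D_i/x_i)^{x_i}\le(D_i/s_n)4^{-s_n}.
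\]
These terms sum to at most $s_n4^{-s_n}\le1/4$, so the sum over $T$ is at least $1/4$.

If $N(D_1+\lambda)<1$, take $T=\{i:D_i\le eD_1\}$ and $x_i=1$. The sum in \eqref{T} is then $\sum_{i\in T}D_i/(1+D_i)\ge D(T)/\{1+D(T)\}$. We have $D(T)\ge1$ in case (a), and $D(T)\ge c$ in case (b) by Lemma \ref{lem3}. This proves \eqref{T}.

Partition the nodes into sets $W_1,W_2$, each of $\pi$-mass at least $1/4$. Label them so that $T\cap W_1$ carries at least half of the sum in \eqref{T}. Let $A'$ be an independent copy of $A$, with corresponding $\xi'$ and $Z'$. For $i\in T\cap W_1$, put
\[
X_i=\sum_{j\in W_2\cap\mathcal U}(A_{i,j}-A'_{i,j}).
\]
These variables are independent. By \eqref{facts}, Lemma \ref{lem4} applies to $X_i$ with $\nu\asymp D_i$ and $\max_j\rho_j\le\min(1/2,CD_i/s_n)$. Hence, for $k=1$ or $k\le c(D_i\vee s_n)$,
\begin{equation}\label{rev}
\pr\big\{X_i\ge c\max(k,\sqrt{kD_i})\big\}\ge\{C(1+k/D_i)\}^{-k}.
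\end{equation}
Choose $k=\lceil\eta t_i\rceil$, where $t_i=\min(x_i,x_i^2/D_i)$ and $\eta\in(0,1/2)$ is a small constant. Then $\max(k,\sqrt{kD_i})\ge\eta x_i$.

If $k=1$, the right side of \eqref{rev} is $C^{-1}e^{-\psi(D_i,1)}\ge C^{-1}e^{-\psi(D_i,x_i)}$. If $k\ge2$, then $k\le2\eta t_i\le2\eta x_i$, so \eqref{T} shows that $k$ is allowed in \eqref{rev} when $\eta$ is small. In that case, by \eqref{psi} and for $\eta$ small enough,
\[
k\log C+k\log(1+k/D_i)\le2\eta\{t_i\log C+\psi(D_i,x_i)\}\le\psi(D_i,x_i).
\]
In both cases, $\pr(X_i\ge cx_i)\ge ce^{-\psi(D_i,x_i)}$.

By independence and \eqref{T}, with probability at least $c$ some $i\in T\cap W_1$ has $X_i\ge cx_i$. Condition on all the $X_i$ and take the first such index. The difference $\xi_i-\xi_i'-X_i$ involves none of the pairs used in the conditioning, and it is symmetric. It is therefore nonnegative with conditional probability at least $1/2$. Thus $Z+Z'\ge\nl{\xi-\xi'}\ge cN$ with probability at least $c$. As $Z$ and $Z'$ have the same law, the step follows.

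\smallskip\noindent\emph{Step 3: $\pr(Z\ge cG)\ge c$.}
In case (a), $\log2\le\psi(D_1,N(D_1+\lambda))\le4N^2D_1$. So $G\le CN$, and Step 2 suffices.

In case (b), take $I$ from Lemma \ref{lem3}. The variable $X=z_\lambda(I)$ is a constant plus a sum of independent centered edge indicators with coefficients in $\{0,1,2\}$. Its variance $s^2$ satisfies $s^2\ge v(I)\ge cD(I)\ge c$. Its fourth central moment is at most $3s^4+4s^2$. Hence $\ep X^4\le C(\ep X^2)^2$, and the Paley--Zygmund inequality gives $\pr(|X|\ge s/2)\ge c$. On this event, Lemma \ref{lem3} gives $Z\ge cD(I)^{-1/2}\ge cG$.

\smallskip\noindent\emph{Step 4: conclusion.}
Let $C$ be the constant in \eqref{mean}. If $B\ge4C(N+G)$, Markov's inequality gives $Z\ge B/2\ge cR$ with probability at least $1/2$. Otherwise $R\lesssim N\vee G$, and Steps 2 and 3 finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
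Let $k=|\mathcal S|$. For $j\notin\mathcal S$ we have $\theta_j\theta_{\max}\le e$. Also $\theta(\mathcal S^c)\sim n^{1-\gamma/2}\to\infty$ and $s_n\le(1+e)n^{1-\gamma/2}$. So Assumption \ref{ass} holds with $\kappa=4$ for large $n$. By \eqref{facts}, $D_i\asymp\overline D$ on $\mathcal S$ and $D_i=D_1\asymp\underline D$ off $\mathcal S$. Furthermore, $h_i\asymp\log n$ on $\mathcal S$ and $|h_i|\lesssim n^{-\alpha}\log n$ off $\mathcal S$.

(i) The active nodes give $B\gtrsim\lambda\log n/(\overline D+\lambda)$. If $\lambda>\overline D$, both sides of \eqref{sbmrisk} are therefore of order one. Let $\lambda\le\overline D$. Then \eqref{norm1} gives the matching bound $B\lesssim\lambda\log n/\overline D$.

In the equation defining $N$, the sums over $\mathcal S^c$ and over $\mathcal S$ are each at most $1/2$. With \eqref{psi}, this gives
\[
N\gtrsim\frac{\tau(\underline D)}{\underline D+\lambda}+\sqrt{\frac{\log(2k)}{\overline D}} .
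\]
Conversely, take $r$ in Definition \ref{def} to be a large multiple of the right side. Since $\overline D\gg\log n$, \eqref{psi} makes each inactive term at most $n^{-2}$ and each active term at most $(2k)^{-2}$. Their sum is at most $1/2$, so the reverse inequality also holds. As $G\lesssim\overline D^{-1/2}$, Theorem \ref{thm3} gives \eqref{sbmrisk}.

Write $\tau=\tau(\underline D)$. Treating $\lambda\le\underline D$ and $\lambda>\underline D$ separately shows that the first two terms of \eqref{sbmrisk} have a minimal sum of order
\[
\min\big\{\tau/\underline D,\ (\tau\log n/\overline D)^{1/2}\big\}.
\]
The two values are attained, in order of magnitude, at $\lambda=0$ and at $\lambda=(\tau\overline D/\log n)^{1/2}$. The order of $\tau$ is $(\underline D\log n)^{1/2}$ for $\gamma<1$, $\log n/\log\log n$ for $\gamma=1$, and $1$ for $\gamma>1$. In each case the better choice is admissible, the minimum dominates the third term of \eqref{sbmrisk}, and substitution gives $r_n$.

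(ii) Let $\beta^0$ have all active coordinates equal to $(\alpha-\gamma/2)\log n$, and put $\delta=c_0[1\wedge\{\log(2k)/\overline D\}^{1/2}]$ with $c_0\le1$. The $k+1$ points $\beta^0$ and $\beta^0+\delta e_i$, $i\in\mathcal S$, lie in the model and are pairwise $\delta$ apart. The Kullback--Leibler divergence of the $i$th alternative from $\beta^0$ is
\[
\sum_{j\ne i}\int_0^\delta t\,\sigma'(\beta_i^0+\beta_j^0+t)\,dt\le C\delta^2\overline D\le Cc_0^2\log(2k).
\]
For $k\ge2$ and small $c_0$, this is at most $(\log k)/10$. Under these conditions, Theorem 2.5 of \citet{tsy} states that every estimator errs by at least $\delta/2$ at one of the points, with probability at least an absolute constant. For $k=1$, Pinsker's inequality and the two-point bound give the same conclusion.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm4}}

By Theorem \ref{thm3}, it suffices to show that $\ep\Delta(\hb_{\widehat\lambda},\beta^*)\le CKR(\lambda)$ for every admissible $\lambda$.

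\smallskip\noindent\emph{Step 1: reduction to the grid.}
For $\lambda>0$, apply \eqref{norm2} to $\lambda h$, multiply by $\lambda'/\lambda$, and use \eqref{norm1} at $\lambda'$. This gives
\begin{equation}\label{mono}
B(\lambda')\le6B(\lambda)\qquad(0\le\lambda'\le\lambda).
\end{equation}
Let $\lambda$ be admissible, and let $\lambda'$ be the largest point of $\mathcal Q$ not exceeding it. Then $\lambda'$ is admissible. If $\lambda'<\max\mathcal Q$, then $D_i+\lambda\le2(D_i+\lambda')$ for all $i$, so $N(\lambda')\le2N(\lambda)$. If $\lambda'=\max\mathcal Q\ge n^2$, then $\psi(D_i,n)\ge n\log2$ gives $N(\lambda')\le1/n\le G$. Hence $R(\lambda')\le6R(\lambda)$.

We may therefore fix an admissible $\lambda\in\mathcal Q$. Since $\Delta\le1$, we may also assume $R(\lambda)\le1/16$. Write $N=N(\lambda)$.

\smallskip\noindent\emph{Step 2: $\widehat D$ is not too small.}
Put $s=D_{\lceil n/4\rceil}$, $t=s\vee1$ and $Y=\sum_i(d_i\wedge t)$. At least $3n/4$ nodes have $D_i\ge s$. For each of them,
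\[
\ep(d_i\wedge t)\ge t\big(1-\ep e^{-d_i/t}\big)\ge t\big(1-e^{-0.63s/t}\big)\ge0.46s .
\]
Here we used $\ep e^{-d_i/t}\le\exp\{-D_i(1-e^{-1/t})\}$ and concavity. So $\ep Y\ge ns/3$.

Let $Y_{ij}$ be the value of $Y$ when $A_{i,j}$ is set to zero. Then $0\le Y-Y_{ij}\le2$, and concavity of $x\mapsto x\wedge t$ gives
\[
\sum_{i<j}(Y-Y_{ij})=\sum_id_i\{d_i\wedge t-(d_i-1)\wedge t\}\le Y .
\]
The Efron--Stein inequality yields $\var(Y)\le\sum_{i<j}\ep(Y-Y_{ij})^2\le2\ep Y$. By Chebyshev's inequality,
\begin{equation}\label{Dlow}
\pr(\widehat D<s)\le\pr(Y<ns/4)\le32/\ep Y\le96G^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: a good event.}
We construct an event $\mathcal E$ with $\pr(\mathcal E^c)\le CG$ on which
\begin{equation}\label{good}
\widehat N(\lambda)\le CN,\qquad \nl[\lambda']\xi\wedge1\le C\widehat N(\lambda')+C\nl\xi\quad\text{for all }\lambda'\le\lambda .
\end{equation}
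We use the following consequence of the definition of $N$. If at least $n/4$ nodes satisfy $\psi(D_i,N(D_i+\lambda))\le\psi(a,x)$, then $\psi(a,x)\ge\log(n/2)\ge\frac12\log n$, and so
\begin{equation}\label{taux}
\tau(a)\le2x .
\end{equation}

In case (a), let $\mathcal E=\{\widehat D\ge s\}$. The nodes $i\le\lceil n/4\rceil$ allow us to apply \eqref{taux} with $(a,x)=(s,2Ns)$. Thus $\widehat N(\lambda)\le\tau(s)/s\le4N$ on $\mathcal E$. Also $|\xi_i|\le2D_i\nl\xi$ for all $i$, so \eqref{norm1} gives $\nl[\lambda']\xi\le4\nl\xi$.

In case (b), take $I$ from Lemma \ref{lem3} and let
\[
\mathcal E=\Big\{\widehat D\ge D_1,\quad d(I)\le2D(I),\quad\max_{i\in I}|\xi_i|\le4\tau(eD_1)\Big\}.
\]
By \eqref{Dlow}, Chebyshev's inequality and \eqref{bennett},
\[
\pr(\mathcal E^c)\le96G^2+2/D(I)+2/n\le CG .
\]
On $\mathcal E$, Lemma \ref{lem3} and $\lambda\ge1$ give, for all $r>0$,
\[
\sum_i\min(d_i,r\vee1)\le d(I)+|I^c|(r+1)\le3D(I)+nr/8 .
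\]
Therefore $D_1\le\widehat D\le24eD_1$. It follows that $\widehat N(\lambda')\asymp1\wedge\{\tau(D_1)/(D_1+\lambda')\}$ for all $\lambda'\ge0$. The nodes of $I$ allow us to apply \eqref{taux} with $(a,x)=(D_1,eN(D_1+\lambda))$, which proves the first part of \eqref{good}.

For the second part, put $\zeta_i=\{\xi_i-\xi(I)/|I|\}1\{i\in I\}$. Then $\bar\zeta=0$, and $\sn\zeta\le C\tau(D_1)$ on $\mathcal E$. The two inequalities in \eqref{norm1} give
\[
\nl[\lambda']\zeta\le C\tau(D_1)/(D_1+\lambda') .
\]
By Lemma \ref{lem3}, $|\xi_i-\zeta_i|=|\xi(I)|/|I|\le3eD_1\nl\xi$ on $I$, and $|\xi_i-\zeta_i|=|\xi_i|\le2D_i\nl\xi$ off $I$. So $\nl[\lambda']{\xi-\zeta}\le C\nl\xi$ by \eqref{norm1}, and \eqref{good} follows.

\smallskip\noindent\emph{Step 4: comparison of the fits.}
Let $M=\nl\xi+B(\lambda)$, so that $\ep M\le CR(\lambda)$ by \eqref{mean}. Lemma \ref{lem2} gives $\Delta(\hb_\lambda,\beta^*)\le CM$. Combined with \eqref{mono} and \eqref{good}, it also gives a constant $K_0(\kappa)\ge1$ such that, on $\mathcal E$,
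\[
\Delta(\hb_{\lambda'},\beta^*)\le K_0\widehat N(\lambda')+CM\qquad\text{for all }\lambda'\le\lambda .
\]
For $K\ge K_0$, the triangle inequality then shows that $\mathrm{Crit}(\lambda)\le CKN+CM$ on $\mathcal E$.

By the definition of the criterion, any two points $\lambda_1\le\lambda_2$ of $\mathcal Q$ satisfy
\[
\Delta(\hb_{\lambda_1},\hb_{\lambda_2})\le K\widehat N(\lambda_1)+\mathrm{Crit}(\lambda_2)\le\mathrm{Crit}(\lambda_1)+\mathrm{Crit}(\lambda_2).
\]
Since $\widehat\lambda$ minimizes the criterion, $\Delta(\hb_{\widehat\lambda},\hb_\lambda)\le2\,\mathrm{Crit}(\lambda)$. Therefore
\[
\ep\,\Delta(\hb_{\widehat\lambda},\beta^*)\le CKN+C\,\ep M+\pr(\mathcal E^c)\le CKR(\lambda).\qquad\square
\]

\end{document}
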